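# A Short Proof of the Optimality Conditions for Generalized Mean-Variance Portfolio Selection with Regime Switching

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the necessary condition and the sufficient condition of Costa and Araujo for the generalized multi-period mean-variance problem in a Markov-modulated market. As in their work, the horizon and the number of regimes are finite, positions are unconstrained, and returns have positive definite second moment matrices. One change of control variable turns all the second moments in the objective into a constant plus a squared norm. The necessary condition then follows by differentiation, its recursive form requiring the original invertibility hypothesis. The sufficient condition follows, under the original semidefiniteness and range hypotheses, by completing a square. No auxiliary problem, embedding theorem or Bellman principle is used.

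## 1. INTRODUCTION

The mean-variance criterion goes back to (Markowitz [1952]). Its multi-period version contains squares of expectations, so dynamic programming in the wealth does not apply directly. The classical remedy, due to (Li and Ng [2000]), is to embed the problem in a family of auxiliary linear quadratic problems. This method was extended to objectives with intermediate dates in (Zhu et al. [2004]), and to markets driven by a Markov chain in (Çakmak and Özekici [2006]).

The generalized mean-variance problem with regime switching ($PGMV$) has both features. The main results on it are a necessary condition and a sufficient condition for optimality, Theorems 3 and 4 of (Costa and Araujo [2008a]); see also (Costa and Araujo [2008b]) and, for more general systems, (Costa and Oliveira [2012]). The proof in (Costa and Araujo [2008a]) solves the auxiliary problem by stochastic dynamic programming and computes the moments of its optimal wealth. For necessity it then imports the embedding theorem of (Zhu et al. [2004]). For sufficiency it uses a comparison argument to restrict the class of strategies, followed by a second dynamic program.

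Several later approaches avoid the embedding. The mean-field formulation of (Cui et al. [2014]) treats the generalized problem with a riskless asset and no regimes, and is extended to systems with multiplicative noise in (Barbieri and Costa [2020]). Mean-field linear quadratic problems are written in Hilbert space form in (Elliott et al. [2013]), and are treated with Markov jumps, by decomposing an augmented state and control, in (Ni et al. [2016]). In (Pham and Wei [2016]) and (Bäuerle and Jaśkiewicz [2023]) the law of the wealth becomes the state. We know of no derivation of the two theorems of Costa and Araujo by these methods.

Here we obtain both theorems from one identity, valid for every admissible strategy. After a change of control variable $u\mapsto w$, the cost becomes
$$\text{constant}+\sum_t\|w(t)\|_t^2-\sum_t f_t(q(t)),\qquad q(t+1)=F_tq(t)+C_tw(t),$$
where the deterministic vector $q(t)$ lists the first moments of the wealth in each regime. The key observation is that the strategies produced by the auxiliary problem lie in the range of the adjoint $C_t^*$, and that the matrix governing both theorems is $C_tC_t^*$. A derivative therefore replaces the auxiliary problem and the embedding theorem, and Pythagoras' theorem replaces the comparison argument. The matrix inversion lemma is not needed, nor are the results that the original proof quotes from (Costa et al. [2005]) and (Rami et al. [2002]).

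The ingredients have a history. Subtracting the portfolio of least second moment is the decomposition of (Hansen and Richard [1987]). The weights in our norm solve the Riccati equation of (Costa and Araujo [2008a]) and play the role of the opportunity process of (Černý and Kallsen [2007]); telescoping against them is standard in linear quadratic control. Moments indexed by the regime are standard for jump systems (Costa et al. [2005]). The recursions of Section 4 are due to Costa and Araujo, and our two closing algebraic steps, a backward induction and a finite-dimensional completion of squares, are shortened forms of theirs.

Section 2 describes the market and the problem. Section 3 establishes the identity, Section 4 deduces the two theorems, and Section 5 concludes.

## 2. NOTATION AND THE FINANCIAL MODEL

A prime denotes transposition, and $e$ is a vector of ones of the appropriate size. For a matrix $S$, $Im(S)$ is its range and $S^\dagger$ is its Moore-Penrose inverse. Recall that $S^\dagger$ is symmetric when $S$ is, and that $SS^\dagger b=b$ for $b\in Im(S)$.

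The regime $\theta(t)$, $t=0,\dots,T$, is a Markov chain on $\{1,\dots,m\}$ with distribution $\pi(t)$ and transition matrices $P(t)=[p_{ij}(t)]$. We write $p_i(t)=(p_{i1}(t),\dots,p_{im}(t))'$. There are $n+1$ assets, whose gross returns over period $t$ in regime $i$ are
$$r_i(t)=(r_{i0}(t),\dots,r_{in}(t))'=e+\bar\mu_i(t)+\bar\sigma_i(t)W(t). \tag{1}$$
Here $\bar\mu_i(t)$ and $\bar\sigma_i(t)$ are deterministic. The vectors $W(t)$ have mean zero and identity covariance, and are independent of each other and of the chain. We assume that $E(r_i(t)r_i(t)')>0$ for all $i$ and $t$.

The investor's information $\mathcal F_t$ includes the regimes up to time $t$ and the returns realized in earlier periods. It does not anticipate the future, in the sense that
$$\mathcal P(\theta(t+1)=j\mid\mathcal F_t)=p_{\theta(t)j}(t),\qquad W(t)\text{ is independent of }\mathcal F_t\vee\sigma(\theta(t+1)). \tag{2}$$
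This is automatic for the filtration generated by prices and regimes, and is implicit in the Bellman equation of (Costa and Araujo [2008a]).

Let $H_t$ be the space of square integrable, $\mathcal F_t$-measurable random vectors in $\mathbb R^n$, identified when almost surely equal. The admissible strategies form the set $\mathcal U=H_0\times\dots\times H_{T-1}$. The vector $u(t)$ gives the amounts held in assets $1,\dots,n$, and the remaining wealth is held in asset $0$. With $A_i=r_{i0}$ and $B_i=(r_{i1}-r_{i0},\dots,r_{in}-r_{i0})'$, the wealth satisfies
$$V(t+1)=A_{\theta(t)}(t)V(t)+B_{\theta(t)}(t)'u(t),\qquad V(0)=V_0. \tag{3}$$

### 2.1 The PGMV Model

Fix dates $0=\tau_0<\tau_1<\dots<\tau_{\iota_f}=T$ and real weights $\rho(t),\ell(t),\nu(t)$ that vanish outside $\mathcal I=\{\tau_1,\dots,\tau_{\iota_f}\}$. Written as a minimization, the problem is
$$PGMV:\quad\min_{u\in\mathcal U}\ \mathcal J(u),\qquad \mathcal J(u)=\sum_{t=0}^T\Big[\rho(t)E(V(t)^2)-\ell(t)E(V(t))-\nu(t)\big(E(V(t))\big)^2\Big]. \tag{4}$$
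We assume only that $\rho(t)\ge0$ and $\rho(T)>0$. This includes the setting of (Costa and Araujo [2008a]), where $\rho$ and $\nu$ are positive on $\mathcal I$ and $\ell(T)\ne0$.

## 3. REDUCTION TO A PROBLEM WITH DETERMINISTIC STATE

Within a single period we often omit the argument $t$ and write $\theta$ for $\theta(t)$. Put $\bar A_i=E(A_i)$, $\bar B_i=E(B_i)$ and
$$\phi_i=E(B_iB_i'),\qquad \varphi_i=E(A_iB_i),\qquad \beta_i=\bar B_i'\phi_i^{-1}\bar B_i,$$
$$Q_i=E(A_i^2)-\varphi_i'\phi_i^{-1}\varphi_i,\qquad R_i=\bar A_i-\bar B_i'\phi_i^{-1}\varphi_i .$$
The vector $(A_i,B_i')'$ is an invertible linear image of $r_i$, so its second moment matrix is positive definite. Hence $\phi_i>0$, and the Schur complement $Q_i$ is positive. The regression residual $X_i=A_i-B_i'\phi_i^{-1}\varphi_i$ satisfies
$$E(X_i)=R_i,\qquad E(X_i^2)=Q_i,\qquad E(X_iB_i)=0. \tag{5}$$
Let $Q(t)=diag(Q_i(t))$ and $F_t=P(t)'diag(R_i(t))$. Define $K(t)\in\mathbb R^m$ by
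$$K(t)=\rho(t)e+Q(t)P(t)K(t+1),\qquad K(T)=\rho(T)e. \tag{6}$$
By backward induction, all entries of $K(t)$ are positive.

The new control variable is
$$w(t)=u(t)+\phi_\theta^{-1}\varphi_\theta V(t). \tag{7}$$
On $H_t$ we define an inner product, with norm $\|\cdot\|_t$, and a linear map $C_t:H_t\to\mathbb R^m$ by
$$\langle v,w\rangle_t=E\big(p_\theta'K(t+1)\;v'\phi_\theta w\big),\qquad C_tw=E\big(p_\theta\,\bar B_\theta'w\big). \tag{8}$$
Finally, let $q(t),g(t)\in\mathbb R^m$ have entries $q_i(t)=E(V(t)1_{\{\theta(t)=i\}})$ and $g_i(t)=E(V(t)^21_{\{\theta(t)=i\}})$, and put $f_t(q)=\ell(t)e'q+\nu(t)(e'q)^2$.

**Proposition 1.** The map $u\mapsto w$ is a bijection of $\mathcal U$, and every strategy satisfies
$$q(t+1)=F_tq(t)+C_tw(t), \tag{9}$$
$$g(t+1)=P(t)'Q(t)g(t)+E\big(p_\theta\,w(t)'\phi_\theta w(t)\big). \tag{10}$$
Now run (9) and (10) from arbitrary vectors $g(k)=g$ and $q(k)=q$, and set
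$$J_k(g,q;w)=\sum_{t=k}^T\big[\rho(t)e'g(t)-f_t(q(t))\big], \tag{11}$$
so that $\mathcal J(u)=J_0(V_0^2\pi(0),V_0\pi(0);w)$. Then
$$J_k(g,q;w)=K(k)'g+\sum_{t=k}^{T-1}\|w(t)\|_t^2-\sum_{t=k}^Tf_t(q(t)). \tag{12}$$

**Proof.** Under (7), equation (3) reads
$$V(t+1)=X_\theta V(t)+B_\theta'w(t).$$
Thus either of $u,w\in\mathcal U$ determines an adapted process $V$, square integrable by (2), and then determines the other through (7). This gives the bijection.

By (2) and (5), the conditional means of $V(t+1)$ and $V(t+1)^2$ given $\mathcal F_t$ and $\theta(t+1)$ are
$$R_\theta V(t)+\bar B_\theta'w(t)\qquad\text{and}\qquad Q_\theta V(t)^2+w(t)'\phi_\theta w(t).$$
Multiply each by $1_{\{\theta(t+1)=j\}}$ and take expectations. Both expressions are $\mathcal F_t$-measurable, so the indicator may be replaced by $p_{\theta j}(t)$. This proves (9) and (10).

Multiplying (10) by $K(t+1)'$ and using (6) and (8), we get
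$$\rho(t)e'g(t)=K(t)'g(t)-K(t+1)'g(t+1)+\|w(t)\|_t^2.$$
Summing over $k\le t<T$ and adding $\rho(T)e'g(T)=K(T)'g(T)$ gives (12). ■

The adjoint of $C_t$, defined by $\langle C_t^*M,w\rangle_t=M'C_tw$, can be read off from (8):
$$C_t^*M=\frac{p_\theta'M}{p_\theta'K(t+1)}\,\phi_\theta^{-1}\bar B_\theta,\qquad \mathbf B(t):=C_tC_t^*=\sum_{i=1}^m\frac{\pi_i(t)\beta_i(t)}{p_i(t)'K(t+1)}\,p_i(t)p_i(t)'. \tag{13}$$
For a sequence $M=(M(1),\dots,M(T))$ in $\mathbb R^m$, put $w^M(t)=-\frac12C_t^*M(t+1)$. By (7), the corresponding strategy is
$$u^M(t)=-\phi_\theta^{-1}\varphi_\theta V(t)-\frac{p_\theta'M(t+1)}{2\,p_\theta'K(t+1)}\,\phi_\theta^{-1}\bar B_\theta. \tag{14}$$
The matrix $\mathbf B(t)$ and the strategy $u^M$ are exactly those in equations (9) and (28) of (Costa and Araujo [2008a]).

## 4. OPTIMALITY CONDITIONS FOR THE GENERALIZED MEAN-VARIANCE PROBLEM

We differentiate (12) in Sub-section 4.1, and complete a square in it in Sub-section 4.2.

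### 4.1 Necessary condition

Let $\Phi(t,s)=F_{t-1}\cdots F_s$, with $\Phi(s,s)=I$. For $\kappa=0,\dots,\iota_f-1$ set
$$\mathcal A_\kappa=\Phi(\tau_{\kappa+1},\tau_\kappa),\qquad \mathcal B_\kappa=\sum_{k=\tau_\kappa}^{\tau_{\kappa+1}-1}\Phi(\tau_{\kappa+1},k+1)\,\mathbf B(k)\,\Phi(\tau_{\kappa+1},k+1)'.$$
Starting from $\mathcal G_{\iota_f}=-2\nu(T)ee'$ and $\mathcal S_{\iota_f}=-\ell(T)e$, define, provided the inverses exist,
$$\begin{aligned}\mathcal G_\kappa&=-2\nu(\tau_\kappa)ee'+\mathcal A_\kappa'\big(I+\tfrac12\mathcal G_{\kappa+1}\mathcal B_\kappa\big)^{-1}\mathcal G_{\kappa+1}\mathcal A_\kappa,\\ \mathcal S_\kappa&=-\ell(\tau_\kappa)e+\mathcal A_\kappa'\big(I+\tfrac12\mathcal G_{\kappa+1}\mathcal B_\kappa\big)^{-1}\mathcal S_{\kappa+1}.\end{aligned} \tag{15}$$
The next result is Theorem 3 of (Costa and Araujo [2008a]).

**Theorem 1.** Let $u$ solve $PGMV$. Put $\lambda(t)=\ell(t)+2\nu(t)e'q(t)$ and
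$$Z(t)=-\lambda(t)e+F_t'Z(t+1),\qquad Z(T)=-\lambda(T)e. \tag{16}$$
Then $u=u^Z$. If moreover the inverses in (15) exist, then $Z(\tau_\kappa)=\mathcal S_\kappa+\mathcal G_\kappa q(\tau_\kappa)$, and the vectors $q(\tau_\kappa)$ are given by $q(0)=V_0\pi(0)$ and
$$q(\tau_{\kappa+1})=\big(I+\tfrac12\mathcal B_\kappa\mathcal G_{\kappa+1}\big)^{-1}\big(\mathcal A_\kappa q(\tau_\kappa)-\tfrac12\mathcal B_\kappa\mathcal S_{\kappa+1}\big). \tag{17}$$

**Proof.** Fix $k$ and $v\in H_k$. Replace $w(k)$ by $w(k)+sv$, leaving the other random vectors $w(t)$ unchanged. By (9), $q(t)$ changes by $s\,\Phi(t,k+1)C_kv$ for $t>k$. The gradient of $f_t$ at $q(t)$ is $\lambda(t)e$, so differentiating (12) at $s=0$ gives
$$0=2\langle w(k),v\rangle_k-\sum_{t>k}\lambda(t)e'\Phi(t,k+1)C_kv=\big\langle 2w(k)+C_k^*Z(k+1),\,v\big\rangle_k .$$
As $k$ and $v$ are arbitrary, $w=w^Z$, that is, $u=u^Z$.

Equation (9) now reads $q(t+1)=F_tq(t)-\frac12\mathbf B(t)Z(t+1)$. Since $\lambda$ vanishes outside $\mathcal I$, we have $Z(t)=\Phi(\tau_{\kappa+1},t)'Z(\tau_{\kappa+1})$ for $\tau_\kappa<t\le\tau_{\kappa+1}$. Therefore
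$$q(\tau_{\kappa+1})=\mathcal A_\kappa q(\tau_\kappa)-\tfrac12\mathcal B_\kappa Z(\tau_{\kappa+1}), \tag{18}$$
$$Z(\tau_\kappa)=-\ell(\tau_\kappa)e-2\nu(\tau_\kappa)ee'q(\tau_\kappa)+\mathcal A_\kappa'Z(\tau_{\kappa+1}). \tag{19}$$
The relation $Z(\tau_\kappa)=\mathcal S_\kappa+\mathcal G_\kappa q(\tau_\kappa)$ holds for $\kappa=\iota_f$ by (16). Suppose that it holds for $\kappa+1$. Inserting (18) into it gives
$$\big(I+\tfrac12\mathcal G_{\kappa+1}\mathcal B_\kappa\big)Z(\tau_{\kappa+1})=\mathcal S_{\kappa+1}+\mathcal G_{\kappa+1}\mathcal A_\kappa q(\tau_\kappa),$$
so by (19) and (15) it holds for $\kappa$. Finally, inserting the relation into (18) gives (17). The inverse there exists because $\det(I+\frac12\mathcal B_\kappa\mathcal G_{\kappa+1})=\det(I+\frac12\mathcal G_{\kappa+1}\mathcal B_\kappa)$. ■

When the inverses exist there is thus a single candidate for the optimum. It is found in three steps: i) compute (6) and (15) backwards; ii) compute (17) forwards, which gives $\lambda$; iii) compute (16) backwards and take $M=Z$ in (14).

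**Remark 1.** Equation (26) of (Costa and Araujo [2008a]) prints $\mathcal A_\kappa'$ where (17) has $\mathcal A_\kappa$. Their definition of $\mathcal A_\kappa$ and their equation (20) show that the transpose is a misprint. Our $\Phi(t,s)$ is their $\mathcal R(t,s)'$.

### 4.2 Sufficient condition

For $g,q\in\mathbb R^m$ let
$$\mathcal V(g,q,k)=\inf_MJ_k(g,q;w^M).$$
When $w=w^M$, the last terms of (9) and (10) are
$$-\tfrac12\mathbf B(t)M(t+1)\qquad\text{and}\qquad\tfrac14\sum_{i=1}^m\pi_i\beta_i\Big(\frac{p_i'M(t+1)}{p_i'K(t+1)}\Big)^2p_i .$$
So $\mathcal V$ is the value function of the intermediate problems (32)-(34) of (Costa and Araujo [2008a]).

Start from $\Lambda(T)=-\nu(T)ee'$, $L(T)=-\ell(T)e$ and $\varepsilon(T)=0$. For $t=T-1,\dots,0$ define
$$\begin{aligned}\Psi(t)&=\mathbf B(t)+\mathbf B(t)\Lambda(t+1)\mathbf B(t),\qquad N(t)=\mathbf B(t)\Psi(t)^\dagger\mathbf B(t),\\ \Lambda(t)&=-\nu(t)ee'+F_t'\big(I-\Lambda(t+1)N(t)\big)\Lambda(t+1)F_t,\\ L(t)&=-\ell(t)e+F_t'\big(I-\Lambda(t+1)N(t)\big)L(t+1),\\ \varepsilon(t)&=\varepsilon(t+1)-\tfrac14L(t+1)'N(t)L(t+1).\end{aligned} \tag{20}$$
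By induction, $\Psi(t)$, $N(t)$ and $\Lambda(t)$ are symmetric. Put
$$U_t(q)=q'\Lambda(t)q+L(t)'q+\varepsilon(t),\qquad b_t(q)=\mathbf B(t)\big(L(t+1)+2\Lambda(t+1)F_tq\big).$$
Then $U_T=-f_T$, and the last three lines of (20) are the quadratic, linear and constant parts of
$$U_t(q)=-f_t(q)+U_{t+1}(F_tq)-\tfrac14\,b_t(q)'\Psi(t)^\dagger b_t(q). \tag{21}$$
The next result contains Theorem 4 of (Costa and Araujo [2008a]), together with the optimality over all of $\mathcal U$ that they draw from their Proposition 3.

**Theorem 2.** Suppose that, for $t=0,\dots,T-1$,
$$\Psi(t)\ge0\qquad\text{and}\qquad b_t(q)\in Im(\Psi(t))\ \text{ for all }q\in\mathbb R^m. \tag{22}$$
Then for every $k$ and all $g,q\in\mathbb R^m$,
$$\mathcal V(g,q,k)=\min_wJ_k(g,q;w)=K(k)'g+q'\Lambda(k)q+L(k)'q+\varepsilon(k). \tag{23}$$
The minimum is attained at $w^{M^*}$, where $M^*$ is generated forwards, together with (9), by
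$$M^*(t+1)=\Psi(t)^\dagger\mathbf B(t)\big(L(t+1)+2\Lambda(t+1)F_tq(t)\big). \tag{24}$$
In particular, for $k=0$ and $q(0)=V_0\pi(0)$, the strategy $u^{M^*}$ solves $PGMV$.

**Proof.** Fix $t$, $q\in\mathbb R^m$ and $w\in H_t$, and abbreviate $\mathbf B=\mathbf B(t)$, $\Psi=\Psi(t)$, $b=b_t(q)$. The range of $C_t^*$ is finite-dimensional, and its orthogonal complement is $\ker C_t$. We can therefore write $w=-\frac12C_t^*M+\xi$ with $M\in\mathbb R^m$ and $C_t\xi=0$. By (13) and Pythagoras' theorem,
$$C_tw=-\tfrac12\mathbf BM,\qquad \|w\|_t^2=\|\xi\|_t^2+\tfrac14M'\mathbf BM.$$
Expanding the quadratic function $U_{t+1}$ about $F_tq$ gives
$$\|w\|_t^2+U_{t+1}(F_tq+C_tw)=U_{t+1}(F_tq)+\|\xi\|_t^2+\tfrac14M'\Psi M-\tfrac12M'b. \tag{25}$$
Let $\delta=M-\Psi^\dagger b$. By (22) we have $\Psi\Psi^\dagger b=b$, so the last two terms of (25) equal $\frac14\delta'\Psi\delta-\frac14b'\Psi^\dagger b$. In view of (21),
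$$\|w\|_t^2-f_t(q)=U_t(q)-U_{t+1}(F_tq+C_tw)+\|\xi\|_t^2+\tfrac14\delta'\Psi\delta .$$
Sum this along any trajectory of (9). Using $U_T=-f_T$ and (12), we obtain
$$J_k(g,q;w)=K(k)'g+U_k(q)+\sum_{t=k}^{T-1}\Big(\|\xi(t)\|_t^2+\tfrac14\delta(t)'\Psi(t)\delta(t)\Big). \tag{26}$$
Every term of the sum is nonnegative, since $\Psi(t)\ge0$. For $w=w^{M^*}$ we may take $\xi(t)=0$ and $\delta(t)=0$, and the sum vanishes. This proves (23) and the optimality of (24). The last assertion follows from Proposition 1. ■

Under (22), an optimal strategy is thus found in three steps: i) compute (6) and (20) backwards; ii) compute (24) and $q(t+1)=F_tq(t)-\frac12\mathbf B(t)M^*(t+1)$ forwards; iii) take $M=M^*$ in (14).

**Remark 2.** Identity (26) also describes the whole solution set. Under (22), a strategy is optimal exactly when $\xi(t)=0$ and $\Psi(t)\delta(t)=0$ for all $t$. Equivalently, it is some $u^M$ with $\Psi(t)M(t+1)=b_t(q(t))$ for all $t$. In particular, the solution is unique if every $\Psi(t)$ is positive definite.

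**Remark 3.** Condition (22) holds for all $t$ if and only if $\mathcal V(g,q,k)$ is finite for all $g$, $q$ and $k$. One direction is (23). For the other, let $k$ be the last time at which (22) fails. The proof above still gives (23) at time $k+1$. By (12) and (25), $\mathcal V(g,q,k)$ is then a finite quantity plus
$$\inf_{M\in\mathbb R^m}\big(\tfrac14M'\Psi(k)M-\tfrac12M'b_k(q)\big).$$
If $\Psi(k)$ has a negative eigenvalue, this infimum is $-\infty$. Otherwise some $b_k(q)$ is not orthogonal to $\ker\Psi(k)$, and the infimum is $-\infty$ for that $q$.

## 5. CONCLUSION

We have proved the necessary condition and the sufficient condition of Costa and Araujo, with their recursions and their matrix hypotheses, from the single identity (12). Optimal strategies have the form (14) because a component of $w(t)$ orthogonal to the range of $C_t^*$ leaves every expected wealth unchanged and only adds to the cost. Since no embedding is involved, the argument needs no sign condition on $\nu$. It also shows that the hypothesis of the sufficient condition is equivalent to the finiteness of all the intermediate problems, and under that hypothesis it identifies every optimal strategy.
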